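\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Backward Stackelberg Differential Game with Constraints:\\ Duality and Optimality without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the backward linear-quadratic Stackelberg game of Feng, Hu and Huang, in which the leader selects the terminal value of an $n$-dimensional backward stochastic differential equation. Their multiplier theorem needs a convex leader's cost, a closed convex terminal set and an affine expectation constraint. We allow leader's weights of any sign, any Borel terminal set, and finitely many expectation constraints of quadratic growth. We assume bounded coefficients, a solvable follower's problem with boundedly invertible control weight, and Slater's condition. The leader's value, when finite, is then the min--max of a Lagrangian corrected by $k\le n$ squares, and this min--max characterizes the optimal strategies. Here $k$ is the number of negative eigenvalues of an explicit $2n\times2n$ matrix built from the weights at time zero. For every value of this matrix with $k\ge1$, there is a game in which fewer squares do not suffice. If $k=0$, there is no duality gap and every local minimizer is global. A backward-forward system with Karush--Kuhn--Tucker conditions is always necessary for optimality. Under a weak lower semicontinuity condition it is also sufficient, once a $k$-dimensional minimization is added.
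\end{abstract}

\noindent{\bf Key words:} Backward stochastic differential equation, Stackelberg game, nonconvex constraints, duality gap, Karush--Kuhn--Tucker system, terminal perturbation.

\section{Introduction}

Fix a standard scalar Brownian motion $W$ on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\cF_t\}$. A leader $\mathcal A_L$ and a follower $\mathcal A_F$ act on the $\R^n$-valued backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
dX=[AX+B_1u_1+B_2u_2+CZ]\,ds+Z\,dW,\quad s\in[0,T],\qquad X(T)=\xi .
\end{equation}
The leader chooses $\xi$ and $u_1\in\cU_1$, and the follower chooses $u_2\in\cU_2$, where $\cU_i=L^2_{\mathbb F}(0,T;\R^{m_i})$. Let $\cK\subset\R^n$ be a nonempty Borel set, let $\varphi:\cK\to\R^l$ be Borel with $|\varphi(x)|\le c(1+|x|^2)$, and let $\beta\in\R^l$. The terminal control must satisfy
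\begin{equation}\label{constraints}
\left\{\begin{aligned}
&\text{Pointwise constraint:}&&\xi\in\cU_\cK=L^2_{\cF_T}(\Omega;\cK),\\
&\text{Expectation constraints:}&&\E\varphi(\xi)\ge\beta\quad\text{componentwise}.
\end{aligned}\right.
\end{equation}
With $G_2=0$, the cost of player $i=1,2$ is
\begin{equation}\label{cost}
J_i(\xi,u_1,u_2)=\frac12\E\Big\{\la G_i\xi,\xi\ra+\la H_iX(0),X(0)\ra+\int_0^T\big[\la Q_iX,X\ra+\la S_iZ,Z\ra+\la R_iu_i,u_i\ra\big]ds\Big\}.
\end{equation}
The leader commits to $(\xi,u_1)$ and the follower then minimizes $J_2$. A commitment that minimizes the resulting value of $J_1$, together with the response to it, is an open-loop Stackelberg equilibrium.

This game is due to Feng, Hu and Huang \cite{FHH}. They take $\cK$ closed and convex, $\varphi(x)=\la\alpha,x\ra$, $G_1>0$ and $R_1$ invertible. Their main result \cite[Theorem 4.2]{FHH} assumes strict feasibility and that the leader's problem is \emph{convex} and finite. It gives a Kuhn--Tucker coefficient, and it characterizes the optimal strategies by backward-forward stochastic differential equations (BFSDEs) together with a Karush--Kuhn--Tucker (KKT) system. Convexity excludes many indefinite costs. It also excludes discrete payoffs and probability constraints such as value-at-risk \cite{BS}. We determine what replaces it.

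{\bf Backward LQ control and games.} Linear-quadratic (LQ) control of BSDEs goes back to \cite{LZ}. Random coefficients are treated in \cite{SW}, and indefinite weights under uniform convexity in \cite{SWX}. An unconstrained Stackelberg game of BSDEs is solved in \cite{ZS}. Systems coupled at both ends of the time interval are solved under monotonicity conditions in \cite{TY}.

{\bf Terminal perturbation and constraints.} The terminal value is used as a control in \cite{EPQ,BJPZ,JZ}. Convex duality is applied to LQ control with terminal constraints in \cite{ZZ}, and to forward Stackelberg games with affine constraints in \cite{GHLK}.

{\bf Duality by randomization.} For a \emph{forward} equation with a given initial state, Pfeiffer \cite[Lemma 8]{Pf} showed that the reachable terminal laws have convex closure. His proof chooses between controls by a coin made from an early Brownian increment. Pfeiffer, Tan and Zhou \cite[Theorem 3.5]{PTZ} proved, in a weak formulation, that nonconvex forward problems with expectation constraints have no duality gap. We borrow the early coin from \cite{Pf}. Convexification along weakly null sequences also appears in \cite{MT}, and the device of adding a square and minimizing over its center is related to Toland duality \cite{To}.

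In the backward game the coin is not free, and duality gaps do occur. The value $X(0)$ is deterministic, so an early coin forces the state to move by an amount of order one in a short time. Both players pay for this through $S_i$, and the follower changes its response. We compute this price exactly. It is governed by
\begin{equation}\label{Delta}
\Delta=\begin{pmatrix}H_1-\Sigma_1&H_2-\Sigma_2\\H_2-\Sigma_2&0\end{pmatrix},\qquad k=\text{number of negative eigenvalues of }\Delta,
\end{equation}
where $\Sigma_i=S_i(0+)$, or a cluster value if the limit does not exist. The same block matrix appears in \cite{FHH} as a coefficient $\widetilde C_1$ of a Riccati equation. Under assumptions (H1)--(H3) and (F) of Section 2, our contributions are the following.
\begin{itemize}
\item With no convexity of the leader's cost or constraints, adding $k\le n$ squares to the Lagrangian gives an exact duality formula for a finite value, and a necessary and sufficient optimality condition. The squares do not depend on the constraints. Every local minimizer is globally optimal among admissible strategies with the same $X(0)$ (Theorem \ref{main}).
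\item A BFSDE and KKT system is always necessary. Under a weak lower semicontinuity condition, it characterizes optimality together with a minimization over $\R^k$ (Theorem \ref{bf}). Theorem 4.2 of \cite{FHH} is a special case of these results.
\item The number $k$ is sharp for every choice of $H_1,H_2,\Sigma_1,\Sigma_2$ (Theorem \ref{sharp}). In particular, these four matrices rule out a duality gap exactly when $H_2=\Sigma_2$ and $H_1\ge\Sigma_1$.
\end{itemize}
Like \cite[Theorem 4.2]{FHH}, these results characterize equilibria and do not assert that one exists.

Section 2 lists the assumptions. Sections 3 and 4 treat the follower and the leader. Section 5 proves sharpness, and Section 6 solves a value-at-risk example. The price of the coin is computed in the Appendix.

\section{Preliminary and game formulation}

Write $\mathbb S^n$ for the symmetric $n\times n$ matrices, and $M\gg0$ if $M\ge\gamma I$ for some $\gamma>0$. Put
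\[
\cH=L^2_{\cF_T}(\Omega;\R^n)\times\cU_1,\qquad \cD=\cU_\cK\times\cU_1 .
\]
A strategy $w=(\xi,u_1)\in\cD$ is \emph{admissible} if $\E\varphi(\xi)\ge\beta$. It is \emph{strictly admissible} if every one of these inequalities is strict. The following assumptions hold throughout.
\begin{description}
\item[(H1)] $A,B_1,B_2,C$ are bounded and progressively measurable.
\item[(H2)] $Q_i,S_i,R_i$ are symmetric, bounded and progressively measurable, $G_1\in L^\infty_{\cF_T}(\Omega;\mathbb S^n)$, and $H_i\in\mathbb S^n$.
\item[(H3)] $R_2$ has a bounded inverse, and $J_2(w,\cdot)$ has a minimizer for every $w\in\cH$.
\item[(F)] A strictly admissible strategy exists.
\end{description}
The second part of (H3) is also used in \cite{FHH}, where Proposition 4.1 represents the leader's cost on all of $\cH$. The feasibility condition of \cite{FHH} implies (F). The next condition is \emph{not} assumed unless we say so.
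\begin{description}
\item[(C)] $\cK$ is convex and the components of $\varphi$ are concave.
\end{description}
We use the standard estimates for linear SDEs and BSDEs \cite{Zh}. In particular, if $dX=(AX+CZ+f)ds+ZdW$ on $[a,b]\subset[0,T]$, then
\begin{equation}\label{est}
\E\sup_{[a,b]}|X|^2+\E\int_a^b|Z|^2ds\le c\,\E\Big[|X(b)|^2+\Big(\int_a^b|f|ds\Big)^2\Big],
\end{equation}
with $c$ independent of $a$ and $b$.

No continuity of $S=(S_1,S_2)$ is needed. For $t\in\{0,T\}$, call $\sigma\in\mathbb S^n\times\mathbb S^n$ a \emph{cluster value} of $S(\cdot,\omega)$ at $t$ if
\[
\mathrm{Leb}\{s\in[0,T]:|s-t|<\varepsilon,\ |S(s,\omega)-\sigma|<\varepsilon\}>0\qquad\text{for all }\varepsilon>0 .
\]
The cluster values form a nonempty compact set. By a finite covering argument, this set meets a compact set $F$ if and only if the same condition holds with $\mathrm{dist}(S(s,\omega),F)$ in place of $|S(s,\omega)-\sigma|$. That event lies in $\cF_t$, because $\cF_{0+}=\cF_0$. The measurable selection theorem \cite{KRN} therefore gives an $\cF_t$-measurable cluster value $\sigma^t=(\sigma_1^t,\sigma_2^t)$. Fix these selections and put
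\[
\Sigma_i=\sigma_i^0,\qquad \Sigma_T=\sigma_1^T,\qquad \Delta_i=H_i-\Sigma_i .
\]
The matrices $\Sigma_1,\Sigma_2$ are deterministic. When the limits exist, $\Sigma_i=S_i(0+)$ and $\Sigma_T=S_1(T-)$. Define $\Delta$ and $k$ by \eqref{Delta}. The quadratic form of $\Delta$ vanishes on $\{0\}\times\R^n$, so $k\le n$. Moreover, $k=0$ if and only if $\Delta_2=0$ and $\Delta_1\ge0$.

\section{Backward LQ problem for $\mathcal A_F$}

For $v=(\xi,u_1,u_2)$ with state $(X,Z)$, let $Y^i=Y^i[v]$ solve
\begin{equation}\label{adj}
dY^i=(-A^\top Y^i+Q_iX)ds+(-C^\top Y^i+S_iZ)dW,\qquad Y^i(0)=H_iX(0).
\end{equation}
Write $J_i(v)=\frac12b_i(v,v)$ with $b_i$ symmetric and bilinear. For $v'=(\xi',u_1',u_2')$ with state $(X',Z')$, It\^o's formula for $\la Y^i,X'\ra$ gives
\begin{equation}\label{dual}
b_i(v,v')=\E\la G_i\xi+Y^i(T),\xi'\ra+\E\int_0^T\big[\la R_iu_i,u_i'\ra-\la Y^i,B_1u_1'+B_2u_2'\ra\big]ds .
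\end{equation}
The gradient of $J_2$ in $u_2$ is thus $\nabla(v)=R_2u_2-B_2^\top Y^2[v]$. Its Hessian is the bounded self-adjoint operator $Mu=\nabla(0,0,u)$ on $\cU_2$.

\begin{proposition}\label{foll}
We have $M\gg0$. Hence the best response $\cR w=-M^{-1}\nabla(w,0)$ is unique, linear and bounded in $w$, and $\nabla(w,u)=M(u-\cR w)$.
\end{proposition}

\begin{proof}
By (H3), $M\ge0$, and the range of $M_1:\xi\mapsto\nabla(\xi,0,0)$ lies in the range of $M$. By Douglas' lemma \cite{Do}, this inclusion implies $\|M_1^*u\|\le c\|Mu\|$ for all $u$.

Let $X$ and $Y=Y^2$ correspond to $(0,0,u)$. By \eqref{dual}, $M_1^*u=Y(T)$. Substitute $u=R_2^{-1}(B_2^\top Y+Mu)$ into \eqref{state}. Then $(X,Y)$, with its martingale integrands, solves a linear BSDE with terminal value $(0,Y(T))$ and inhomogeneous term $(B_2R_2^{-1}Mu,0)$. Estimate \eqref{est}, in dimension $2n$, gives $\|Y\|\le c\|Mu\|$. Hence $\|u\|\le c\|Mu\|$, and $M\gg0$ follows because $M\ge0$.
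\end{proof}

\section{Terminal-perturbation and BFLQ problem of $\mathcal A_L$}

The leader's cost $J(w)=J_1(w,\cR w)$ is a bounded quadratic form on $\cH$. The leader faces the backward-forward LQ (BFLQ) problem
\[
\textbf{(P)}:\quad\text{minimize }J(w)\text{ over admissible }w .
\]
Its value is denoted by $\mu_p$. Local minimizers are understood in the norm of $\cH$. The following system is that of \cite{FHH}:
\begin{equation}\label{sys}
\left\{\begin{aligned}
dY&=(-A^\top Y+Q_2X)ds+(-C^\top Y+S_2Z)dW,\\
dX&=(AX+B_1u_1+B_2R_2^{-1}B_2^\top Y+CZ)ds+ZdW,\\
dg&=(-A^\top g+Q_1X+Q_2h)ds+(-C^\top g+S_1Z+S_2q)dW,\\
dh&=(Ah+B_2R_2^{-1}B_2^\top g+Cq)ds+q\,dW,\\
Y(0)&=H_2X(0),\quad g(0)=H_1X(0)+H_2h(0),\quad X(T)=\xi,\quad h(T)=0 .
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{deriv}
For each $w=(\xi,u_1)\in\cH$, system \eqref{sys} has a unique square-integrable adapted solution. For $d=(\zeta,\nu)\in\cH$,
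\begin{equation}\label{Jprime}
J'(w)d=\E\la G_1\xi+g(T),\zeta\ra+\E\int_0^T\la R_1u_1-B_1^\top g,\nu\ra ds .
\end{equation}
\end{lemma}

\begin{proof}
The equations for $(Y,X,Z)$ say that $u_2=R_2^{-1}B_2^\top Y$ satisfies $\nabla(w,u_2)=0$, that is, $u_2=\cR w$. Put $v=(w,\cR w)$. The remaining equations say that $(h,q)$ is the state of $e=(0,0,a)$, that $g=Y^1[v]+Y^2[e]$, and that $R_2a=B_2^\top g$. The last relation is $Ma=B_2^\top Y^1[v]$, which has exactly one solution.

For $v'=(d,\cR d)$ we have $b_2(e,v')=0$. Hence $J'(w)d=b_1(v,v')+b_2(e,v')$, and \eqref{dual} gives \eqref{Jprime}.
\end{proof}

\subsection{Nonconvexity of the primal problem}

Let $J_i^0,\nabla^0,M^0,\cR^0,J^0$ be the objects above for the game in which $(H_1,H_2)$ is replaced by $(\Sigma_1,\Sigma_2)$. For $d=(\zeta,\nu)$, also put
\[
J^T(d)=\tfrac12\E\la(G_1+\Sigma_T)\zeta,\zeta\ra .
\]
The next result says that $J^0$ and $J^T$ are the prices of a coin tossed near time $0$ and near time $T$. It is proved in the Appendix.

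\begin{proposition}\label{price}
We have $M^0\gg0$, so $\cR^0$ and $J^0$ are well defined. Let $\theta\in(0,1)$ and $t\in\{0,T\}$. There are $\cF_T$-measurable random variables $\eta_j$ with values in $[-\theta,1-\theta]$ such that, for all $f\in L^1(\cF_T)$,
\begin{equation}\label{coin}
\mathbb P(\eta_j\in\{-\theta,1-\theta\})\to1,\qquad \E[\eta_jf]\to0,\qquad \E[\eta_j^2f]\to\theta(1-\theta)\E f .
\end{equation}
For each $d=(\zeta,\nu)\in\cH$ there are $d_j=(\eta_j\zeta,\nu_j)\in\cH$ with
\begin{equation}\label{pricelim}
d_j\rightharpoonup0,\qquad\limsup_j\|d_j\|^2\le\theta(1-\theta)\|d\|^2,\qquad J(d_j)\to\theta(1-\theta)J^t(d).
\end{equation}
\end{proposition}

The form $J$ may have infinitely many negative directions, but it differs from $J^0$ by a form of finite rank.

\begin{proposition}\label{defect}
There is a bounded linear map $\pi:\cH\to\R^{2n}$ such that
\begin{equation}\label{def}
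J(w)-J^0(w)=\tfrac12\la\Delta\pi w,\pi w\ra,\qquad w\in\cH .
\end{equation}
If the state of $(w,\cR w)$ has $X(0)=0$, then $J(w)=J^0(w)$.
\end{proposition}

\begin{proof}
Let $v=(w,\cR w)$ and $v^0=(w,\cR^0w)$, and let $x,x^0$ be the initial values of their states. Let $\mathcal Eu\in\R^n$ be the initial value of the state of $(0,0,u)$, and put $\Lambda=M^{-1}\mathcal E^*$. For any triple $v'$,
\[
J_i(v')=J_i^0(v')+\tfrac12\la\Delta_iX'(0),X'(0)\ra,\qquad \nabla(v')=\nabla^0(v')+\mathcal E^*\Delta_2X'(0).
\]
Taking $v'=v^0$ gives $M(\cR^0w-\cR w)=\mathcal E^*\Delta_2x^0$. Thus $v^0-v=(0,0,\Lambda\Delta_2x^0)$. Define $\rho\in\R^n$, a bounded linear function of $w$, by
\[
\la\rho,y\ra=-\tfrac12b_1\big(v+v^0,(0,0,\Lambda y)\big),\qquad y\in\R^n .
\]
Then $J_1(v)-J_1(v^0)=\la\rho,\Delta_2x^0\ra$, and therefore
\[
J(w)-J^0(w)=\la\rho,\Delta_2x^0\ra+\tfrac12\la\Delta_1x^0,x^0\ra .
\]
This is \eqref{def} with $\pi w=(x^0,\rho)$. If $x=0$, then $\nabla^0(v)=0$. Hence $v^0=v$ and $x^0=0$, so the right side vanishes.
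\end{proof}

Let $\cN=\{J^0,J^T,0\}$ if (C) holds, and $\cN=\{J^0,J^T\}$ otherwise.

\begin{definition}
A bounded linear map $\Gamma:\cH\to\R^r$, $r\ge0$, is a \emph{corrector} if
\[
J(d)+\tfrac12|\Gamma d|^2\ge\min_{N\in\cN}N(d)\qquad\text{for all }d\in\cD-\cD .
\]
\end{definition}

Let $\Delta_-\ge0$ be the negative part of $\Delta$, and identify its range with $\R^k$. By \eqref{def},
\begin{equation}\label{canon}
\Gamma_0=\Delta_-^{1/2}\pi\qquad\text{satisfies}\qquad J+\tfrac12|\Gamma_0\,\cdot|^2\ge J^0\quad\text{on }\cH .
\end{equation}
So \emph{every} game has a corrector with $r=k\le n$, and this corrector does not depend on $\cK,\varphi,\beta$.

\subsection{Mixing within the constraints of problem (P)}

\begin{lemma}\label{mix}
Let $w^i=(\xi^i,u_1^i)\in\cD$ for $i=0,1$. Let $d=w^1-w^0$, $\theta\in(0,1)$, $w^\theta=w^0+\theta d$ and $N\in\cN$. There are $w_j\in\cD$, with terminal components $\xi_j$, such that
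\begin{gather*}
w_j\rightharpoonup w^\theta,\qquad \limsup_j\|w_j-w^0\|^2\le\theta\|d\|^2,\qquad J(w_j)\to J(w^\theta)+\theta(1-\theta)N(d),\\
\lim_j\E\varphi(\xi_j)\ge(1-\theta)\E\varphi(\xi^0)+\theta\E\varphi(\xi^1).
\end{gather*}
\end{lemma}

\begin{proof}
For the zero form under (C), take $w_j=w^\theta$. For $N=J^t$, take $\eta_j,d_j$ from Proposition \ref{price}. Expanding the quadratic forms shows that $w^\theta+d_j$ has the first three properties. Its terminal component is $\xi^0+(\theta+\eta_j)(\xi^1-\xi^0)$.

Put $E_j=\{\eta_j=1-\theta\}$, and obtain $w_j$ by replacing this component with
\[
\xi_j=\xi^11_{E_j}+\xi^01_{E_j^c}\in\cU_\cK .
\]
The variables $1_{E_j}-\theta-\eta_j$ are uniformly bounded and tend to zero in probability. So the replacement is $o(1)$ in $\cH$, and the first three properties persist. Also $\E[1_{E_j}f]\to\theta\E f$ for integrable $f$. Taking $f=\varphi(\xi^1)-\varphi(\xi^0)$ gives the last property, with equality.
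\end{proof}

\begin{lemma}\label{mult}
Let $\Psi$ be a polynomial of degree at most two in finitely many bounded linear functionals on $\cH$, with quadratic part $\Psi_2$. Suppose $J+\Psi_2\ge\min_{N\in\cN}N$ on $\cD-\cD$. Put $f=J+\Psi$, and let $c\in\R$ satisfy $f(w)\ge c$ for all strictly admissible $w$. Then there is $\lambda\in\R^l_+$ with
\[
f(w)+\la\lambda,\beta-\E\varphi(\xi)\ra\ge c\qquad\text{for all }w=(\xi,u_1)\in\cD .
\]
\end{lemma}

\begin{proof}
Given $w^0,w^1\in\cD$ and $\theta\in(0,1)$, choose $N\in\cN$ with $N(d)\le J(d)+\Psi_2(d)$, where $d=w^1-w^0$. Since $\Psi$ is weakly continuous, the sequence of Lemma \ref{mix} satisfies
\begin{align*}
\lim_jf(w_j)&=(1-\theta)f(w^0)+\theta f(w^1)-\theta(1-\theta)\big[J(d)+\Psi_2(d)-N(d)\big]\\
&\le(1-\theta)f(w^0)+\theta f(w^1).
\end{align*}
Hence the open set
\[
O=\{(a,b)\in\R\times\R^l:\ a>f(w)\text{ and }b<\E\varphi(\xi)\text{ for some }w\in\cD\}
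\]
is convex. It does not contain $(c,\beta)$. So there is $(\lambda_0,\lambda)\ne0$ with $\lambda_0(a-c)+\la\lambda,\beta-b\ra\ge0$ on $O$.

Letting $a\to\infty$, or a component of $b$ tend to $-\infty$, shows that $\lambda_0\ge0$ and $\lambda\ge0$. The inequality extends to the points $(f(w),\E\varphi(\xi))$, $w\in\cD$, which lie in the closure of $O$. By (F), $\lambda_0\ne0$. Divide by $\lambda_0$.
\end{proof}

\subsection{Solution of problem (P) via duality}

For a bounded linear map $\Gamma:\cH\to\R^r$, and for $y\in\R^r$ and $\lambda\in\R^l_+$, define
\begin{gather*}
L(y,\lambda;w)=J(w)+\tfrac12|\Gamma w-y|^2+\la\lambda,\beta-\E\varphi(\xi)\ra,\\
K(y,\lambda)=\inf_{w\in\cD}L(y,\lambda;w),\qquad\Phi(y)=\sup_{\lambda\ge0}K(y,\lambda).
\end{gather*}
For $r=0$ these are the ordinary Lagrangian, dual function and dual value. Weak duality reads
\begin{equation}\label{weak}
\Phi(y)\le J(w)+\tfrac12|\Gamma w-y|^2\qquad\text{for admissible }w .
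\end{equation}
The KKT system for $(\lambda,\bar\xi)$ is
\[
\textbf{(KKT)}:\qquad\lambda\ge0,\qquad\E\varphi(\bar\xi)\ge\beta,\qquad\la\lambda,\beta-\E\varphi(\bar\xi)\ra=0 .
\]

\begin{theorem}\label{main}
Assume (H1)--(H3) and (F). Let $\Gamma:\cH\to\R^r$ be a corrector, for instance $\Gamma_0$ with $r=k\le n$.
\begin{enumerate}
\item[(i)] If $\mu_p>-\infty$, then the supremum defining $\Phi(y)$ is attained for every $y$, and
\begin{equation}\label{minmax}
\mu_p=\inf_{y\in\R^r}\ \max_{\lambda\ge0}\ K(y,\lambda).
\end{equation}
\item[(ii)] A strategy $\bar w=(\bar\xi,\bar u_1)\in\cD$ solves (P) if and only if $\bar y=\Gamma\bar w$ minimizes $\Phi$ and there is $\lambda$ such that
\begin{equation}\label{saddle}
\text{(KKT) holds}\qquad\text{and}\qquad L(\bar y,\lambda;\bar w)=\min_{w\in\cD}L(\bar y,\lambda;w).
\end{equation}
\item[(iii)] Every local minimizer $\bar w$ of (P) satisfies \eqref{saddle} for some $\lambda$, with $\bar y=\Gamma\bar w$. It also minimizes $J$ globally among admissible strategies with the same initial state $X(0)$.
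\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $y$, and let $c(y)\in\R$ be the infimum of the right side of \eqref{weak} over admissible $w$. Lemma \ref{mult}, with $\Psi(w)=\frac12|\Gamma w-y|^2$, gives $\lambda$ with $K(y,\lambda)\ge c(y)$. By \eqref{weak}, $K(y,\lambda)=\Phi(y)=c(y)$. Exchanging the two infima gives $\inf_yc(y)=\mu_p$.

(ii) Suppose $\bar w$ is optimal. Then (i) and \eqref{weak} give $\Phi(\bar y)=\mu_p=\inf\Phi$. Choose $\lambda\ge0$ with $K(\bar y,\lambda)=\mu_p$. Then
\[
\mu_p\le L(\bar y,\lambda;\bar w)=\mu_p+\la\lambda,\beta-\E\varphi(\bar\xi)\ra\le\mu_p ,
\]
which proves \eqref{saddle}. Conversely, suppose the stated conditions hold. Then $\bar w$ is admissible, and for every admissible $w$,
\[
J(\bar w)=K(\bar y,\lambda)\le\Phi(\bar y)\le\Phi(\Gamma w)\le J(w).
\]

(iii) Let $w$ be strictly admissible, $d=w-\bar w$ and $N\in\cN$. Apply Lemma \ref{mix} with $w^0=\bar w$ and $w^1=w$. For small $\theta$ and large $j$, the strategies $w_j$ are admissible and lie in a prescribed neighborhood of $\bar w$. Local optimality gives
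\[
0\le\theta J'(\bar w)d+\theta^2J(d)+\theta(1-\theta)N(d).
\]
Dividing by $\theta$ and letting $\theta\downarrow0$, we obtain
\begin{equation}\label{excess}
J'(\bar w)d+N(d)\ge0\qquad\text{for all }N\in\cN .
\end{equation}
Since $\Gamma$ is a corrector, it follows that
\[
J(w)+\tfrac12|\Gamma w-\bar y|^2=J(\bar w)+J'(\bar w)d+J(d)+\tfrac12|\Gamma d|^2\ge J(\bar w).
\]
Lemma \ref{mult} gives $\lambda\ge0$ with $L(\bar y,\lambda;\cdot)\ge J(\bar w)$ on $\cD$. Evaluating at $\bar w$ gives complementary slackness, and \eqref{saddle} follows.

For the last claim take $\Psi(w)=-(J-J^0)(w-\bar w)$. By Proposition \ref{defect} it has the form required in Lemma \ref{mult}, and $J+\Psi_2=J^0$. By \eqref{excess},
\[
f(w)=J(w)+\Psi(w)=J(\bar w)+J'(\bar w)d+J^0(d)\ge J(\bar w)
\]
for strictly admissible $w$. Lemma \ref{mult} extends this inequality to all admissible $w$. If $w$ and $\bar w$ have the same initial state, then $\Psi(w)=0$ by Proposition \ref{defect}, so $J(w)\ge J(\bar w)$.
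\end{proof}

We next express \eqref{saddle} through BFSDEs. Fix $\kappa\in[0,1]$, with $\kappa=1$ unless (C) holds. By \textbf{(BFSDE)} we mean system \eqref{sys} for $\bar w=(\bar\xi,\bar u_1)\in\cD$, together with $R_1\bar u_1=B_1^\top g$ and the terminal condition
\begin{equation}\label{term}
\la G_1\bar\xi+g(T),x-\bar\xi\ra+\frac\kappa2\la(G_1+\Sigma_T)(x-\bar\xi),x-\bar\xi\ra\ge\la\lambda,\varphi(x)-\varphi(\bar\xi)\ra\quad\forall x\in\cK,\ \text{a.s.}
\end{equation}
The corrector does not appear in this system.

\begin{theorem}\label{bf}
Assume (H1)--(H3) and (F), and let $\kappa$ be as above.
\begin{enumerate}
\item[(a)] Every local minimizer of (P) satisfies (BFSDE) and (KKT) for some $\lambda$.
\item[(b)] Suppose a bounded linear map $\Gamma:\cH\to\R^r$ satisfies
\begin{equation}\label{suff}
J+\tfrac12|\Gamma\,\cdot|^2\ge\kappa J^T\qquad\text{on }\cD-\cD .
\end{equation}
Then $\bar w\in\cD$ solves (P) if and only if it satisfies (BFSDE) and (KKT) for some $\lambda$, and $\Gamma\bar w$ minimizes $\Phi$.
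\item[(c)] If $J-\kappa J^T$ is weakly sequentially lower semicontinuous on $\cH$, then $\Gamma_0$ satisfies \eqref{suff}.
\end{enumerate}
\end{theorem}

\begin{proof}
For any $\Gamma$, with $\bar y=\Gamma\bar w$ and $d=w-\bar w$, we have
\begin{equation}\label{expand}
L(\bar y,\lambda;w)-L(\bar y,\lambda;\bar w)=J'(\bar w)d+J(d)+\tfrac12|\Gamma d|^2-\la\lambda,\E[\varphi(\xi)-\varphi(\bar\xi)]\ra .
\end{equation}

(a) Take $\Gamma=\Gamma_0$ and $\lambda$ from Theorem \ref{main}(iii). Then \eqref{expand} is nonnegative on $\cD$. Varying only $u_1$ and using \eqref{Jprime} gives $R_1\bar u_1=B_1^\top g$.

Now mix $\bar w$ with any $w\in\cD$ by Lemma \ref{mix}, and insert $w_j$ in \eqref{expand}. Let $j\to\infty$, divide by $\theta$, and let $\theta\downarrow0$. This gives
\[
J'(\bar w)d+N(d)\ge\la\lambda,\E[\varphi(\xi)-\varphi(\bar\xi)]\ra\qquad\text{for }N\in\cN .
\]
The form $\kappa J^T$ is a convex combination of members of $\cN$, so the inequality holds for it too. Take $\xi=x1_E+\bar\xi1_{E^c}$ with $x\in\cK$ and arbitrary $E\in\cF_T$. Then the inequality in \eqref{term} holds a.s.\ for each fixed $x$. It is continuous in the pair $(x,\varphi(x))$, and the graph of $\varphi$ has a countable dense subset. So one null set serves for all $x$.

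(b) Condition \eqref{suff} makes $\Gamma$ a corrector. Necessity follows from (a) and Theorem \ref{main}(ii). For sufficiency, put $x=\xi(\omega)$ in \eqref{term} and take expectations. By \eqref{Jprime} and \eqref{suff}, expression \eqref{expand} is nonnegative on $\cD$. Thus \eqref{saddle} holds, and Theorem \ref{main}(ii) applies.

(c) Take $d_j$ from Proposition \ref{price} with $t=0$. By \eqref{coin}, $J^T(d_j)\to\theta(1-\theta)J^T(d)$. Since $d_j\rightharpoonup0$,
\[
0\le\lim_j(J-\kappa J^T)(d_j)=\theta(1-\theta)(J^0-\kappa J^T)(d).
\]
Combine this with \eqref{canon}.
\end{proof}

\subsection{Some special cases}

\subsubsection{No duality gap}

Taking $r=k=0$ in Theorem \ref{main} gives the following.

\begin{corollary}\label{zero}
Assume (H1)--(H3), (F), $H_2=\Sigma_2$ and $H_1\ge\Sigma_1$. Then every local minimizer of (P) is global. If $\mu_p>-\infty$, there is $\lambda\ge0$ with
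\[
\mu_p=\inf_{w\in\cD}\big\{J(w)+\la\lambda,\beta-\E\varphi(\xi)\ra\big\}.
\]
\end{corollary}

No sign condition is placed here on $G_1,Q_1,S_1,R_1$, and no convexity on $\cK$ or $\varphi$.

\subsubsection{Convex constraints}

Let $\cK$ be closed and convex, $\varphi(x)=\la\alpha,x\ra$ and $\kappa=0$. If $G_1>0$ and $R_1$ has a bounded inverse, the two conditions added to \eqref{sys} become
\[
\bar u_1=R_1^{-1}B_1^\top g,\qquad\bar\xi=\mathrm{Proj}_\cK\big[G_1^{-1}(\lambda\alpha-g(T))\big],
\]
where the projection is in the $G_1$-norm. This is system (BFSDE-1) of \cite{FHH}.

Suppose $J$ is convex on the admissible set. Let $w^\circ$ be strictly admissible, and let $w,w'\in\cD$. For small $\varepsilon>0$, both $w^\circ+\varepsilon(w-w^\circ)$ and $w^\circ+\varepsilon(w'-w^\circ)$ are admissible, so $J(w-w')\ge0$. Hence \eqref{suff} holds with $r=0$. Theorems \ref{main}(i) and \ref{bf}(b) then give \cite[Theorem 4.2]{FHH}.

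If $J$ is only weakly sequentially lower semicontinuous, the same system characterizes optimality once we require that $\Gamma_0\bar w$ minimize $\Phi$. This covers, for example, $G_1,Q_1,S_1,R_1\ge0$ with arbitrary $H_1$.

\subsubsection{Nonconvex constraints}

Suppose $H_1,Q_1,S_1,R_1\ge0$ and $\Sigma_T=0$. Then $J\ge J^T$, so \eqref{suff} holds with $\kappa=1$ and $r=0$. For arbitrary $\cK,\varphi,G_1$, optimality is then equivalent to (BFSDE) and (KKT). The terminal condition reads
\[
\bar\xi\in\operatorname*{argmin}_{x\in\cK}\big\{\tfrac12\la G_1x,x\ra+\la g(T),x\ra-\la\lambda,\varphi(x)\ra\big\}.
\]

\begin{remark}
Without a hypothesis such as \eqref{suff}, (BFSDE) and (KKT) are not sufficient, even when $k=0$. Take $n=T=1$, $G_1=R_i=1$, $H_1=-2$, $S_1(s)=2s-2$, and all other coefficients zero. Let $\cK=[-1,1]$, $\varphi(x)=x$ and $\beta=-\frac12$. Then $\bar w=0$ and $\lambda=0$ solve both systems for every $\kappa$, but $J(1,0)=-\frac12<J(0,0)$.
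\end{remark}

\section{Sharpness of the number of parameters}

\begin{theorem}\label{sharp}
Let $H_1,H_2,\Sigma_1,\Sigma_2\in\mathbb S^n$ be any matrices with $k\ge1$. There is a game on $[0,1]$ satisfying (H1)--(H3), with deterministic continuous coefficients, initial weights $H_i$, $S_i(0)=\Sigma_i$, $G_1=I$ and $R_1=1$, that has the following properties.
\begin{enumerate}
\item[(a)] For $\cK=[-2,2]^n$ and the affine constraints $-1\le\E\xi_i\le1$, $1\le i\le n$, formula \eqref{minmax} fails for every bounded linear $\Gamma:\cH\to\R^r$ with $r<k$. More precisely, $\inf\Phi<\mu_p$.
\item[(b)] For a suitable segment $\cK$ and one affine constraint, the ordinary duality gap is positive.
\end{enumerate}
In both cases (F) holds and (P) is solvable.
\end{theorem}

\begin{proof}
\emph{Step 1: the response.} Take $m_1=1$, $m_2=n$, $A=C=Q_2=0$, $B_1=0$, $B_2=I$, $S_2\equiv\Sigma_2$ and $R_2=\varrho I$. Choose $\varrho>|H_2|+|\Sigma_2|$ so large that $M\gg0$. Put
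\begin{gather*}
P=H_2(\varrho I+H_2)^{-1},\qquad P_s=\Sigma_2(\varrho I+(1-s)\Sigma_2)^{-1},\\
F(t)=I-(1-t)P,\qquad F_s(t)=I-(1-t)P_s .
\end{gather*}
These matrices are symmetric. The matrices $F(0)=\varrho(\varrho I+H_2)^{-1}$ and $F_s(s)=\varrho(\varrho I+(1-s)\Sigma_2)^{-1}$ are invertible.

For $\xi=m+\int_0^1\psi\,dW$, consider $u_2(t)=Pm+\int_0^tP_s\psi(s)dW(s)$. Its state is
\[
X(t)=\E[\xi|\cF_t]-(1-t)u_2(t)=F(t)m+\int_0^tF_s(t)\psi(s)dW(s),\qquad Z(t)=F_t(t)\psi(t).
\]
The process $Y=\varrho u_2$ satisfies $Y(0)=H_2X(0)$ and $dY=\Sigma_2Z\,dW$. So $u_2$ is the best response. For deterministic $Q_1$ and $S_1$, It\^o's isometry gives
\[
2J(\xi,u_1)=\la c_*m,m\ra+\E\int_0^1\big[\la c(s)\psi(s),\psi(s)\ra+|u_1(s)|^2\big]ds,
\]
where
\begin{align*}
c_*&=I+F(0)H_1F(0)+\int_0^1F(t)Q_1(t)F(t)dt,\\
c(s)&=I+F_s(s)S_1(s)F_s(s)+\int_s^1F_s(t)Q_1(t)F_s(t)dt .
\end{align*}

\emph{Step 2: the leader's weights.} The moments $Q^{(i)}=\int_0^1(1-t)^iQ_1(t)dt$, $i=0,1,2$, of a symmetric quadratic polynomial $Q_1$ can be prescribed freely. Put
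\[
D=P-P_0=F_0(0)-F(0)=(\varrho I+\Sigma_2)^{-1}\Delta_2F(0).
\]
For $\gamma>0$, take $Q^{(2)}=0$ and $Q^{(1)}=\gamma D$. Then choose $Q^{(0)}$ so that
\[
I+F_0(0)\Sigma_1F_0(0)+\int_0^1F_0(t)Q_1(t)F_0(t)dt=0 .
\]
Define $S_1(s)$ by the equation $c(s)=0$. It is continuous and symmetric, and $S_1(0)=\Sigma_1$. Subtracting the last display from $c_*$, we obtain
\begin{equation}\label{model}
2J(\xi,u_1)=\la c_*\E\xi,\E\xi\ra+\|u_1\|^2,\qquad c_*=F(0)H_1F(0)-F_0(0)\Sigma_1F_0(0)-2\gamma D^2 .
\end{equation}

\emph{Step 3: counting negative directions.} Let $k_1$ be the negative index of the form of $\Delta_1$ on $\ker\Delta_2$. This form is nonnegative on a subspace $V_+\subset\ker\Delta_2$ of dimension $n-\operatorname{rank}\Delta_2-k_1$. The form of $\Delta$ is nonnegative on $V_+\times\R^n$. Hence $k\le\operatorname{rank}\Delta_2+k_1$.

The map $m\mapsto x=F(0)m$ takes $\ker D$ onto $\ker\Delta_2$. On $\ker D$ we have $F_0(0)m=x$, so $\la c_*m,m\ra=\la\Delta_1x,x\ra$. Thus $c_*$ is negative definite on a subspace $V_-\subset\ker D$ of dimension $k_1$ that does not depend on $\gamma$.

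Put $V=V_-\oplus(\ker D)^\perp$, so that $\dim V\ge k$. For large $\gamma$, $c_*$ is negative definite on $V$. Otherwise there would be unit vectors $m_\gamma\in V$ with $\la c_*m_\gamma,m_\gamma\ra\ge0$ along a sequence $\gamma\to\infty$. They would accumulate at a unit vector of $V\cap\ker D=V_-$ on which the form is nonnegative, which is impossible. Fix such a $\gamma$.

\emph{Step 4: the gap.} In case (a), $\xi=0$ is strictly admissible. By \eqref{model}, (P) has a deterministic solution $(\bar m,0)$ with $\bar m\in[-1,1]^n$. Since $r<\dim V$, there is $e\in V$ with $|e|=1$ and $\Gamma(e,0)=0$. Both points $\bar m\pm e$ lie in $\cK$. Put $\bar y=\Gamma(\bar m,0)$, and average $L(\bar y,\lambda;\cdot)$ over $(\bar m\pm e,0)$. Since $\varphi$ is affine, every $\lambda\ge0$ satisfies
\[
K(\bar y,\lambda)\le\mu_p+\tfrac12\la c_*e,e\ra+\la\lambda,\beta-\varphi(\bar m)\ra\le\mu_p+\tfrac12\la c_*e,e\ra .
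\]
Hence $\Phi(\bar y)<\mu_p$.

In case (b), take a unit vector $e\in V$, the segment $\cK=[0,2e]$ and the constraint $\la e,\E\xi\ra\le1$. Then $\xi=0$ is strictly admissible and $(e,0)$ is optimal. The same averaging applies with $\bar m=e$ and $r=0$.
\end{proof}

Part (b) lies within the setting of \cite{FHH}, apart from convexity of the cost. It shows that the condition on $H_i,\Sigma_i$ in Corollary \ref{zero} cannot be weakened.

\section{Application}

In the market model of \cite[Section 6]{FHH}, $X$ is a scalar wealth process, $A$ is the interest rate and $C$ is the market price of risk. Since $n=1$, at most one extra parameter is needed under (H1)--(H3) and (F), whatever the constraints \eqref{constraints}. The following case shows that it can be needed even when the cost is uniformly convex.

Take $T=1$, $A=C=B_1=Q_1=Q_2=S_2=0$, $B_2=-1$ and $R_1=1$. Let $G_1,S_1,R_2>0$ and $H_1,H_2\ge0$ be constants. We forbid bankruptcy and impose a value-at-risk constraint:
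\[
\xi\ge0,\qquad\mathbb P(\xi\ge1)\ge\beta,\qquad0<\beta<1 .
\]
The follower responds with $u_2\equiv-H_2\E\xi/(R_2+H_2)$, so $X(0)=R_2\E\xi/(R_2+H_2)$. The leader may take $u_1=0$, and then
\[
J=\frac a2\E\xi^2-\frac b2(\E\xi)^2,\qquad a=G_1+S_1,\qquad b=S_1-\frac{H_1R_2^2}{(R_2+H_2)^2}<a .
\]
This cost is uniformly convex. Suppose $b>0$. Since $J^T=\frac a2\E\xi^2$, the map $\Gamma w=\sqrt b\,\E\xi$ is a corrector. Writing $y=az/\sqrt b$, we find
\[
L=\frac a2\E(\xi-z)^2+\frac{a(a-b)}{2b}z^2+\lambda\big(\beta-\mathbb P(\xi\ge1)\big).
\]
For $z\in[0,1]$, pointwise minimization in $\xi$ shows that the best multiplier is $\lambda=\frac a2(1-z)^2$, and that
\[
\Phi=\frac a2\Big[\frac{a-b}bz^2+\beta(1-z)^2\Big].
\]
A value $z<0$ does no better than $z=0$, and a value $z>1$ does no better than $z=1$. Theorem \ref{main} gives
\[
\bar z=\frac{\beta b}{a-b+\beta b},\qquad\mu_p=\frac{a(a-b)\beta}{2(a-b+\beta b)} .
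\]
Let $\bar\xi$ equal $1$ on an event of $\cF_1$ with probability $\beta$, and $\bar z$ elsewhere. Then $\E\bar\xi=a\bar z/b$ and \eqref{saddle} holds, so $\bar\xi$ is optimal.

By contrast, average the ordinary Lagrangian over $\xi\equiv0$ and $\xi\equiv1$ with weights $1-\beta$ and $\beta$. This shows that the ordinary dual value is at most $(a-b)\beta/2$, which is less than $\mu_p$.

\section*{Conclusion}

Under (H1)--(H3) and (F), the failure of Lagrange duality in the backward Stackelberg game is confined to at most $k\le n$ directions, where $k$ is read from the matrix $\Delta$. Correcting the Lagrangian in these directions gives an exact optimality criterion without convexity. For given $H_i$ and $\Sigma_i$, no smaller number works for all games.

\section{Appendix}

\subsection{Construction of the coin}

\begin{lemma}\label{coinlem}
Let $\theta\in(0,1)$ and $t\in\{0,T\}$. There are intervals $I_j=[a_j,b_j]\subset[0,T]$ of length at most $1/j$, with $t$ as an endpoint, and progressively measurable $z_j$ vanishing off $I_j$, with the following properties.
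\begin{enumerate}
\item[(i)] The martingale $\eta_j(s)=\int_0^sz_jdW$ takes values in $[-\theta,1-\theta]$, and $\eta_j=\eta_j(T)$ satisfies \eqref{coin}.
\item[(ii)] $|S(s)-\sigma_j|\le1/j$ whenever $z_j(s)\neq0$, where $\sigma_j=\E[\sigma^t|\cF_{a_j}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $I_j$ of positive length, so short that $\mathbb P(|\sigma_j-\sigma^t|\ge\frac1{2j})\le1/j$. For $t=0$ we have $\sigma_j=\sigma^0$. For $t=T$ the choice is possible by martingale convergence, since $\cF_{T-}=\cF_T$.

Let $\chi(s)$ be the indicator of $\{s\in I_j,\ |S(s)-\sigma_j|\le1/j\}$. It is progressively measurable. Put $U=\int_0^\cdot\chi\,dW$. On $\{|\sigma_j-\sigma^t|<\frac1{2j}\}$, the definition of a cluster value gives $\la U\ra_T>0$, and hence $\sup|U|>0$ a.s.\ on that event. Choose $c$ so large that $\mathbb P(c\sup|U|\ge1)\ge1-2/j$.

Let $\tau$ be the first time that $cU$ hits $\{-\theta,1-\theta\}$, and set $z_j=c\chi1_{[0,\tau]}$. This gives the range of $\eta_j(\cdot)$, property (ii), and the first limit in \eqref{coin}.

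Since $|\eta_j|\le1$, $\eta_j$ is $\cF_{b_j}$-measurable and $\E[\eta_j|\cF_{a_j}]=0$, we have
\[
|\E[\eta_jf]|\le\E\big|\E[f|\cF_{b_j}]-\E[f|\cF_{a_j}]\big|\to0 .
\]
The last limit in \eqref{coin} follows from the identity
\[
\eta_j^2=\theta(1-\theta)+(1-2\theta)\eta_j-(\eta_j+\theta)(1-\theta-\eta_j),
\]
whose final term is bounded and tends to zero in probability.
\end{proof}

\subsection{Proof of Proposition \ref{price}}

Take $\eta_j$ and $z_j$ from Lemma \ref{coinlem}, and put $\vartheta=\theta(1-\theta)$. Note that $\E\int_0^Tz_j^2ds=\E\eta_j^2\le1$. For $d=(\zeta,\nu)$ define
\[
d_j=(\eta_j\zeta,\ \eta_j1_{(b_j,T]}\nu)\quad\text{if }t=0,\qquad\qquad d_j=(\eta_j\zeta,0)\quad\text{if }t=T .
\]
The first two statements of \eqref{pricelim} follow from \eqref{coin}. It remains to prove $M^0\gg0$ and the limit of $J(d_j)$.

\emph{Step 1: $t=0$, with an arbitrary follower's control.} Let $v=(\zeta,\nu,u)$ have state $(X,Z)$, and put $x=X(0)$. Let $(X_j,Z_j)$ be the state of $v_j=(d_j,\eta_j1_{(b_j,T]}u)$. Since $\eta_j$ is $\cF_{b_j}$-measurable,
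\[
(X_j,Z_j)=\eta_j(X,Z)\qquad\text{on }[b_j,T].
\]
On $[0,b_j]$, the pair $(X_j-\eta_j(\cdot)x,\ Z_j-z_jx)$ solves a BSDE of the type in \eqref{est}. Its terminal value $\eta_j(X(b_j)-x)$ tends to zero in $L^2$. Its inhomogeneous term $f_j=Ax\,\eta_j(\cdot)+Cx\,z_j$ satisfies $\E(\int_0^{b_j}|f_j|ds)^2\le cb_j$. By \eqref{est} and Lemma \ref{coinlem}(ii),
\begin{equation}\label{layer}
X_j(0)\to0,\qquad\E\int_0^{b_j}\big[|X_j|^2+|Z_j-z_jx|^2+|S_iZ_j-z_j\Sigma_ix|^2\big]ds\to0 .
\end{equation}
So the $H_i$-term of $J_i(v_j)$ vanishes in the limit, while
\[
\E\int_0^{b_j}\la S_iZ_j,Z_j\ra ds\to\vartheta\la\Sigma_ix,x\ra .
\]
The terms on $[b_j,T]$ and the terminal term are handled by \eqref{coin}. We conclude that
\begin{equation}\label{both}
J_i(v_j)\to\vartheta J_i^0(v),\qquad i=1,2 .
\end{equation}
Apply this to $v=(0,0,u)$. If $M\ge\gamma I$, then
\[
2J_2(v_j)\ge\gamma\|\eta_j1_{(b_j,T]}u\|^2\to\gamma\vartheta\|u\|^2 .
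\]
Hence $M^0\ge\gamma I$.

\emph{Step 2: $t=0$, with the follower's response.} Now take $u=\cR^0d$. Let $Y$ solve \eqref{adj} for $i=2$ and the state $(X,Z)$, but with initial value $\Sigma_2x$. Then $R_2u=B_2^\top Y$.

Put $Y_j=Y^2[v_j]$. The quantities $\E\sup|Y_j|^2$ are bounded, and $Y_j(0)=H_2X_j(0)\to0$. By \eqref{layer}, in $L^2(\Omega)$,
\[
Y_j(b_j)=\int_0^{b_j}S_2Z_jdW+o(1)=\eta_j\Sigma_2x+o(1)=\eta_jY(b_j)+o(1).
\]
On $[b_j,T]$, the difference $Y_j-\eta_jY$ solves a homogeneous linear SDE, so it tends to zero in $L^2$. Therefore
\[
\nabla(v_j)=-1_{[0,b_j]}B_2^\top Y_j-1_{(b_j,T]}B_2^\top(Y_j-\eta_jY)\to0\qquad\text{in }\cU_2 .
\]
Proposition \ref{foll} gives $\cR d_j-\eta_j1_{(b_j,T]}u\to0$. With \eqref{both}, we obtain
\[
J(d_j)=J_1(v_j)+o(1)\to\vartheta J^0(d).
\]

\emph{Step 3: $t=T$.} The forms $\zeta\mapsto J(\eta_j\zeta,0)$ are bounded uniformly in $j$. By density, we may assume that $\zeta$ is bounded and $\cF_{T-\varepsilon}$-measurable for some $\varepsilon>0$. For large $j$, the pair $(\eta_j(\cdot)\zeta,z_j\zeta)$ is then adapted and vanishes before $a_j$.

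Let $(X_j,Z_j)$ be the state of $v_j=(d_j,0)$. Its difference from that pair has zero terminal value, and its inhomogeneous term $A\zeta\,\eta_j(\cdot)+C\zeta\,z_j$ is supported in $I_j$. By \eqref{est},
\[
\E\sup_{[0,T]}|X_j-\eta_j(\cdot)\zeta|^2+\E\int_0^T|Z_j-z_j\zeta|^2ds\to0 .
\]
Thus $Y_j=Y^2[v_j]$ satisfies $\E\sup_{[0,a_j]}|Y_j|^2\to0$, while $\E\sup_{[0,T]}|Y_j|^2$ stays bounded. It follows that $\nabla(v_j)\to0$ and $\cR d_j\to0$. Hence
\[
2J(d_j)=\E\big[\eta_j^2\la G_1\zeta,\zeta\ra\big]+\E\int_{I_j}z_j^2\la S_1\zeta,\zeta\ra ds+o(1).
\]
By Lemma \ref{coinlem}(ii), we may replace $S_1$ in the integral by $\E[\Sigma_T|\cF_{a_j}]$ at a cost of $o(1)$. The conditional It\^o isometry turns the resulting term into
\[
\E\big[\eta_j^2\la\E[\Sigma_T|\cF_{a_j}]\zeta,\zeta\ra\big].
\]
Since $\E[\Sigma_T|\cF_{a_j}]\to\Sigma_T$ in $L^1$, \eqref{coin} gives $J(d_j)\to\vartheta J^T(d)$. \qed

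\end{document}
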